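\documentclass[11pt,letterpaper]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbf 1}
\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\ES}{\mathrm{ES}}
\newcommand{\CVaR}{\mathrm{CVaR}}
\newcommand{\CES}{\mathrm{CES}}
\newcommand{\dto}{\overset{d}{\longrightarrow}}

\title[The guaranteed value of intraday curves for extreme risk]{The Guaranteed Value of Intraday Return Curves for Extreme Risk Estimation: Sharp Bounds for Continuous Martingales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
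We determine how much precision intraday return curves are guaranteed to add to estimates of extreme Value-at-Risk (VaR) and Expected Shortfall (ES). The setting is a functional location--scale model whose i.i.d.\ innovation curves are continuous martingales with unknown dynamics. We assume that the closing loss has a second-order Pareto-type tail of index $\gamma<1/2$, that it is jointly regularly varying with the worst loss of the day, and that first-stage errors are negligible. Let $q<\infty$ be the limiting ratio of the gain tail to the loss tail, and let $g\in(0,\gamma]$ solve $q=\frac{g}{1-g}(\gamma/g-1)^{1/\gamma}$. From the closing and worst losses we build an explicit estimator of $\gamma$ with asymptotic variance at most $\gamma^2(1-g)^2$. The Hill estimator at the same threshold has variance $\gamma^2$ and a bias at least as large. The bound carries over to extrapolated conditional VaR and ES, and we obtain companion bounds for VaR and ES at intermediate levels. All these bounds are sharp. For each $(\gamma,q)$ there is one market at which no estimator improves on them in the local asymptotic minimax sense, even if it uses the entire curves. For $\gamma=1/3$ and a lighter gain tail, the variance falls to at most $4/9$ of its daily-data value for the tail index, and to at most $2/9$ for intermediate ES.
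\end{abstract}

\maketitle

\section{Introduction}

Capital requirements depend on quantiles and tail means of the daily loss, and the days that carry information about them are few. Ten years of data typically leave about a hundred observations from which to estimate a tail index. Each of those years also contains a complete price path for every trading day. It is natural to ask how much the paths can add when nothing is known about how volatility evolves within the day.

The standard approach to conditional tail risk removes location and scale, applies the Hill estimator \cite{Hill} to the residuals, and extrapolates by the formula of Weissman \cite{Weissman}; see \cite{MF,GSU}. With $k$ tail observations, the extrapolated VaR and ES inherit the asymptotic variance $\gamma^2/k$ of the Hill estimator. This is the variance of maximum likelihood for a law that is Pareto above the threshold, and lower bounds for scalar observations are studied in \cite{Drees,BBW}. It can be reduced when a longer record of a related variable is available \cite{AE}.

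Chaouch and Bouchentouf \cite{CB} bring intraday data into this scheme by using the previous day's return curve as a covariate. In their application the curve improves the timing of the forecasts more than their average size. In their theory the limiting variance is still $\gamma^2$, because the tail is estimated from closing values alone. Another line of work scales intraday returns up to daily risk measures. It needs self-similarity \cite{DH}, or a parametric law for filtered increments that are taken to be i.i.d.\ \cite{GLM}. Under the martingale property alone, Neuberger \cite{Neu} and Neuberger and Payne \cite{NP} use high-frequency paths to sharpen estimates of skewness and kurtosis. Their identities concern moments and do not extend directly to tails.

We keep the framework of \cite{CB} and also use the curve of the day on which the loss occurs. If the cumulative loss is a continuous martingale with maximum $M$ and closing value $Z$, then $\E(Z\mid M>y)=y$. Days that close far beyond a level must therefore be balanced by days that reach it and recover. The recoveries are missing from the upper tail of the daily sample, but they are informative about it. We extract this information by subtracting from each daily estimator the average profit of a trading rule. The profit has mean zero, so it adds no bias. The difficulty is to find a rule that reduces the variance under all admissible dynamics at once, and to identify the largest reduction that can be guaranteed.

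The answer depends on the tail index $\gamma$ and the tail ratio $q=\lim_{y\to\infty}\PP(Z<-y)/\PP(Z>y)$ through the solution $g\in(0,\gamma]$ of
\begin{equation}\label{eq:g}
q=\frac{g}{1-g}\Bigl(\frac\gamma g-1\Bigr)^{1/\gamma}.
\end{equation}
Suppose that the innovation curves are i.i.d.\ continuous martingales, that $\gamma<1/2$ and $q<\infty$, that $(M,Z)$ is jointly regularly varying, and that the usual second-order and first-stage conditions hold. Our contribution then has three parts.

First, we solve the underlying worst-case problem. For a class of payoffs that covers VaR, ES and the tail index, we give an explicit trading rule and the exact maximum of its residual variance over all admissible markets (Theorem~\ref{T1}). The same market is extremal for the whole class.

Second, we turn these rules into estimators that need no knowledge of $\gamma$, $q$ or the dynamics. Relative to the empirical quantile, the empirical tail mean and the Hill estimator, their asymptotic variances are at most
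\begin{equation}\label{eq:ratios}
1-2g(1-g),\qquad 1-g(1-g)\frac{3-2\gamma}{1-\gamma},\qquad (1-g)^2
\end{equation}
(Theorem~\ref{T2}). The tail index estimator also shrinks the second-order bias of the Hill estimator, and both improvements pass to extreme conditional VaR and ES (Theorem~\ref{T4}). When $q=0$, the bound for the tail index holds without joint regular variation (Theorem~\ref{T3}).

Third, none of the three bounds can be improved in the local asymptotic minimax sense, even by an estimator that observes the entire curves (Theorem~\ref{T5}). As far as the guarantee is concerned, the close and the worst loss of the day exhaust the intraday data.

Several ingredients are borrowed. Hedging profits are classical control variates in option pricing \cite{CC,PBS}, and the efficiency gain from sequential moment restrictions goes back to \cite{Cham}. Daily extremes have long been used to estimate volatility \cite{GK}. Our trading profits are Az\'ema--Yor martingales \cite{AY}, and the possible laws of $(M,Z)$ are described in \cite{Rogers}. The daily statistic that we correct in order to estimate $\gamma$ is the mean-of-order-$p$ estimator of \cite{BGP,BSS}, whose own variance exceeds $\gamma^2$. The extremal market stops at running extremes, much as in Perkins' embedding \cite{Perkins}. Its likelihood is that of censored Pareto data \cite{BGDF}, and we use the hazard form of Fisher information \cite{EJ}. Theorem~\ref{T3} rests on a pathwise inequality in the spirit of \cite{ABPST}. To our knowledge, the worst-case problem, its solution and the resulting estimators are new.

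\subsection*{Layout of the paper}
Section~\ref{sec:model} describes the model and Section~\ref{sec:est} the estimators. The results are stated in Section~\ref{sec:main}. Section~\ref{sec:tuning} discusses tuning and gives numerical values of the bounds, and Section~\ref{sec:concl} concludes. All proofs are in the two appendices.

\subsection*{Notation}
We write $\alpha=1/\gamma$, $x_\pm=\max(\pm x,0)$ and $\log_+x=\log(x\vee1)$. The letter $C$ denotes a constant that does not depend on $n$. Let $\pi(dy)=\alpha y^{-\alpha-1}dy$ on $(0,\infty)$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\pi)$.

\section{Functional location--scale model with martingale innovation curves}\label{sec:model}

\subsection{The model}
Let $Y_t(s)$, $s\in[0,1]$, be the cumulative loss since the opening of day $t$. Let $X_t$ be a covariate known before the opening, for instance the previous day's curve. We suppose that
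\begin{equation}\label{eq:model}
Y_t(s)=s\,m(X_t)+\sigma(X_t)\,\varepsilon_t(s),\qquad t=1,\dots,n,
\end{equation}
with $\sigma>0$. The curves $\varepsilon_t$ are i.i.d.\ copies of a process $\varepsilon$ with $\varepsilon(0)=0$, and $\varepsilon_t$ is independent of $X_t$. Put
\[
Z_t=\varepsilon_t(1),\qquad M_t=\sup_{0\le s\le1}\varepsilon_t(s),
\]
and write $(M,Z)$ for a generic copy. At $s=1$, \eqref{eq:model} is the regression model of \cite{CB}. We do not normalize the variance of $Z$, since a constant factor can be moved into $\sigma$. Let $F$ be the distribution function of $Z$, $\overline F=1-F$, and $U(t)=F^{-1}(1-1/t)$.

\begin{assumption}[Tails of the closing loss]\label{A1}
$F$ is continuous at all large arguments, and for some $\gamma\in(0,1/2)$, $\rho<0$ and function $A\to0$ of constant sign,
\[
\lim_{t\to\infty}\frac{U(tv)/U(t)-v^\gamma}{A(t)}=v^\gamma\,\frac{v^\rho-1}{\rho},\qquad v>0 .
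\]
We also allow $F$ to be exactly Pareto with index $\gamma\in(0,1/2)$ beyond some point, and then set $A=0$. Moreover, $\PP(Z<-y)/\overline F(y)\to q\in[0,\infty)$ as $y\to\infty$.
\end{assumption}

The map $b\mapsto b^\alpha/(\alpha b+\alpha-1)$ increases from $0$ to $\infty$ on $[0,\infty)$. Let $b\ge0$ be the point at which it equals $q$, and set
\begin{equation}\label{eq:ab}
a=\frac1{1+b}\in(0,1],\qquad g=a\gamma,\qquad \kappa=\alpha-a,\qquad\theta=a\kappa=\alpha^2g(1-g).
\end{equation}
Then $q=b^\alpha a/\kappa$, so $g$ is the solution of \eqref{eq:g}. All these quantities are continuous in $(\gamma,q)$.

\subsection{Extreme conditional risk measures}
For $\tau\in(0,1)$ let $\VaR_\tau=F^{-1}(\tau)$ and $\ES_\tau=(1-\tau)^{-1}\int_\tau^1\VaR_v\,dv$. The corresponding measures of the daily loss $Y_t(1)$ given $X_t=x$ are
\[
\CVaR_\tau(x)=m(x)+\sigma(x)\VaR_\tau,\qquad \CES_\tau(x)=m(x)+\sigma(x)\ES_\tau .
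\]
Fix integers $k=k_n$ and put $u=U(n/k)$. We first estimate the three tail parameters
\[
\vartheta_1=\log\VaR_{1-k/n},\qquad\vartheta_2=\log\ES_{1-k/n},\qquad\vartheta_3=\gamma,
\]
and then extrapolate to levels $\tau_n$ beyond $1-k/n$.

\section{Estimation}\label{sec:est}

\subsection{Estimators based on closing values}
Let $m_n$ and $\sigma_n>0$ be any estimators of $m$ and $\sigma$. Let $\widehat Z_t$ and $\widehat M_t$ be the closing value and the maximum of the residual curve $s\mapsto\{Y_t(s)-s\,m_n(X_t)\}/\sigma_n(X_t)$. Denote by $\widehat Z_{1:n}\le\dots\le\widehat Z_{n:n}$ the order statistics, and put $\widehat u=\widehat Z_{n-k:n}$. The Hill estimator and the empirical tail ratio are
\[
\widehat\gamma=\frac1k\sum_{i=1}^k\log\frac{\widehat Z_{n-i+1:n}}{\widehat u},\qquad
\widehat q=\frac1k\sum_{t=1}^n\ind\{\widehat Z_t<-\widehat u\}.
\]
Using them in place of $(\gamma,q)$ in \eqref{eq:ab} gives $\widehat a$, $\widehat b$ and $\widehat g$. All estimators may be defined arbitrarily when $\widehat u\le0$ or $\widehat\gamma\notin(0,1)$, an event of vanishing probability. The daily estimators of the three parameters are
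\[
\widehat\vartheta_1=\log\widehat u,\qquad
\widehat\vartheta_2=\log\Bigl(\frac1k\sum_{i=1}^k\widehat Z_{n-i+1:n}\Bigr),\qquad
\widehat\vartheta_3=\frac1{\widehat a}\Biggl[1-\Biggl\{\frac1k\sum_{i=1}^k\Bigl(\frac{\widehat Z_{n-i+1:n}}{\widehat u}\Bigr)^{\widehat a}\Biggr\}^{-1}\Biggr].
\]
As functions of $z=Z/u$, their influence functions are
\begin{equation}\label{eq:f}
f_1(z)=\gamma\ind_{z>1},\qquad f_2(z)=(1-\gamma)(z-1)_+,\qquad
f_3(z)=\frac{(1-g)^2}{a}\Bigl(z^a-\frac1{1-g}\Bigr)\ind_{z>1}.
\end{equation}

\subsection{The intraday correction}
To a payoff $f$ we attach the functions
\begin{equation}\label{eq:G}
\chi(y)=\theta\int_1^\infty f(ys)s^{-\alpha-1}ds,\qquad
\Phi(y)=\int_0^y\frac{\chi(v)}v\,dv,\qquad
G(y,z)=\Phi(y)-\Bigl(1-\frac zy\Bigr)\chi(y),
\end{equation}
for $y>0$ and $z\le y$, with $G(0,z)=0$. Then $G(M/u,Z/u)$ is the profit from holding $H(y)=\chi(y)/y$ units of $\varepsilon/u$ while its running maximum equals $y$ (Lemma~\ref{L1}). For the payoffs \eqref{eq:f},
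\begin{equation}\label{eq:chi}
\begin{gathered}
\chi_1(y)=g(1-g)(y\wedge1)^\alpha,\qquad
\chi_2(y)=g(1-g)\{(y\wedge1)^\alpha+\alpha(y-1)_+\},\\
\chi_3(y)=(1-g)^2(y^a-1)_+ .
\end{gathered}
\end{equation}
The first two rules trade on every day, which would let first-stage errors accumulate. For $e\in(0,1)$ we therefore define $G_{j,e}$ in the same way as $G_j$, with $(y\wedge1)^\alpha$ replaced by $\{(y\wedge1)^\alpha-e^\alpha\}_+$ in \eqref{eq:chi}. In particular $G_{3,e}=G_3$. Take a sequence $e_n\to0$, and let $\widehat G_j$ and $\widehat f_j$ be $G_{j,e_n}$ and $f_j$ with $(\gamma,a)$ replaced by $(\widehat\gamma,\widehat a)$. Our estimators and their variance estimators are
\begin{equation}\label{eq:est}
\widetilde\vartheta_j=\widehat\vartheta_j-\frac1k\sum_{t=1}^n\widehat G_j\Bigl(\frac{\widehat M_t}{\widehat u},\frac{\widehat Z_t}{\widehat u}\Bigr),\qquad
\widehat V_j=\frac1k\sum_{t=1}^n\Bigl\{\widehat f_j\Bigl(\frac{\widehat Z_t}{\widehat u}\Bigr)-\widehat G_j\Bigl(\frac{\widehat M_t}{\widehat u},\frac{\widehat Z_t}{\widehat u}\Bigr)\Bigr\}^2 .
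\end{equation}
Written out, the tail index estimator $\widetilde\gamma=\widetilde\vartheta_3$ is
\[
\widetilde\gamma=\widehat\vartheta_3-\frac{(1-\widehat g)^2}{k}\sum_{t:\,\widehat M_t>\widehat u}
\Biggl[\Bigl(\widehat b+\frac{\widehat Z_t}{\widehat M_t}\Bigr)\Bigl\{\Bigl(\frac{\widehat M_t}{\widehat u}\Bigr)^{\widehat a}-1\Bigr\}-\log\frac{\widehat M_t}{\widehat u}\Biggr].
\]

\subsection{Extreme conditional VaR and ES}
With $d_n=k/\{n(1-\tau_n)\}$, we set
\[
\widetilde{\CVaR}_{\tau_n}(x)=m_n(x)+\sigma_n(x)\,\widehat u\,d_n^{\widetilde\gamma},\qquad
\widetilde{\CES}_{\tau_n}(x)=m_n(x)+\sigma_n(x)\,\frac{\widehat u\,d_n^{\widetilde\gamma}}{1-\widetilde\gamma}.
\]

\section{Main results}\label{sec:main}

\begin{assumption}[Martingale curves]\label{A2}
$\varepsilon$ is a martingale in its own filtration and has continuous paths.
\end{assumption}

\begin{assumption}[Joint regular variation]\label{A3}
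As $y\to\infty$, the measures $\PP(M>y,\ Z/M\in\cdot\,)/\overline F(y)$ converge weakly to a finite measure $\Lambda$ on $(-\infty,1]$.
\end{assumption}

\begin{assumption}[Threshold and first stage]\label{A4}
We have $k\to\infty$, $k/n\to0$ and $\sqrt k\,A(n/k)\to\lambda\in\R$. Moreover, $\sqrt k\,R_n=o_\PP(e_n)$, where
\[
R_n=\max_{t\le n}\frac{|m_n(X_t)-m(X_t)|+|\sigma_n(X_t)-\sigma(X_t)|}{\sigma_n(X_t)} .
\]
\end{assumption}

\subsection*{Discussion of the assumptions}
\emph{Dynamics.} Assumption~\ref{A2} says that the loss is a fair game once the drift has been removed. It permits leverage, rough or discontinuous volatility, and any dependence of volatility on the path. It excludes price jumps, including overnight gaps, so $Z$ is an open-to-close loss. Some restriction on jumps is necessary: a curve that stays at zero and jumps at the close says nothing beyond its closing value.

\emph{Regular variation.} The measures in Assumption~\ref{A3} are automatically bounded and tight, by Lemma~\ref{L1}(i), so the assumption only rules out oscillation. By Breiman's lemma it holds, for example, for a continuous martingale with all moments multiplied by an independent Pareto-type volatility level. No rate of convergence is required, either here or for the tail ratio. Pooling the two tails, or applying the Hill estimator to the daily maxima, would therefore create a bias that our assumptions do not control.

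\emph{First stage.} A suitable sequence $e_n$ exists exactly when $\sqrt kR_n\to0$ in probability. This is the high-level condition of \cite{GSU}, on which \cite{CB} also builds. We take it as given. The estimator $\widetilde\gamma$ does not involve $e_n$.

\subsection{The worst-case residual variance}
By Lemma~\ref{L1}, Assumptions~\ref{A1}--\ref{A3} force $\Lambda$ to satisfy
\begin{equation}\label{eq:constraints}
\int r_+^\alpha\,\Lambda(dr)=1,\qquad\int r_-^\alpha\,\Lambda(dr)\le q,\qquad\int\{1-\alpha(1-r)\}\,\Lambda(dr)=0 .
\end{equation}
The last equation says that on extreme days the close lies, on average, a fraction $\gamma$ below the maximum. One solution of \eqref{eq:constraints} is
\[
\Lambda^*=\delta_1+\frac a\kappa\,\delta_{-b}.
\]
For a payoff $f$ and the function $G$ of \eqref{eq:G}, define
\[
V(f,\Lambda)=\iint\{f(ry)-G(y,ry)\}^2\,\pi(dy)\,\Lambda(dr),\qquad
\phi_f(r)=\int f(ry)f(y)\,\pi(dy).
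\]

\begin{thm}\label{T1}
Let $\gamma\in(0,1/2)$ and $q\in[0,\infty)$. Let $f$ be measurable, vanish on $(-\infty,1]$, and satisfy $|f(y)|\le C|y|$ and $\|f\|>0$. Suppose that $r^{-\alpha/2}\phi_f(r)$ is nondecreasing on $(0,1]$. Then every finite measure $\Lambda$ on $(-\infty,1]$ that satisfies \eqref{eq:constraints} obeys
\[
V(f,\Lambda)\le V^*(f):=\|f\|^2-2\gamma\theta\int_0^1\frac{\phi_f(r)}{r}\,dr,
\]
with equality if and only if $\Lambda=\Lambda^*$. The payoffs \eqref{eq:f} meet the conditions, and $V_j^*=V^*(f_j)$ is given by
\[
V_1^*=\gamma^2\{1-2g(1-g)\},\qquad
V_2^*=\frac{2\gamma^2}{1-2\gamma}\{1-\gamma-g(1-g)(3-2\gamma)\},\qquad
V_3^*=\gamma^2(1-g)^2 .
\]
\end{thm}

\subsection{Weak convergence of the tail index and intermediate risk estimators}
Put $\beta_1=\beta_2=0$ and $\beta_3=\lambda(1-g)/(1-g-\rho)$.

\begin{thm}\label{T2}
Under Assumptions~\ref{A1}--\ref{A4}, for $j=1,2,3$,
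\[
\sqrt k\,(\widetilde\vartheta_j-\vartheta_j)\dto\mathcal N(\beta_j,V_j),\qquad\text{where }V_j=V(f_j,\Lambda)\le V_j^*,
\]
and $\widehat V_j\to V_j$ in probability.
\end{thm}

\begin{rem}
The asymptotic variances of $\widehat\vartheta_1$, $\widehat\vartheta_2$ and the Hill estimator are $\gamma^2$, $2\gamma^2(1-\gamma)/(1-2\gamma)$ and $\gamma^2$. This gives the ratios \eqref{eq:ratios}, which are all below one because $g>0$. The Hill estimator has asymptotic bias $\lambda/(1-\rho)$, and $(1-g)/(1-g-\rho)<1/(1-\rho)$ for every $\rho<0$. So $\widetilde\gamma$ always has the smaller variance, and it has the smaller absolute bias whenever $\lambda\ne0$.
\end{rem}

When the gain tail is negligible, the bound for the tail index needs no regularity of the intraday dynamics.

\begin{thm}\label{T3}
Let Assumptions~\ref{A1}, \ref{A2} and \ref{A4} hold with $q=0$. Then every subsequence has a further subsequence along which $\sqrt k(\widetilde\gamma-\gamma)\dto\mathcal N(\beta_3,V)$ and $\widehat V_3\to V$ in probability, for some constant $V\le\gamma^2(1-\gamma)^2$.
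\end{thm}

\subsection{Weak convergence of the extrapolated risk measures}

\begin{thm}\label{T4}
Let Assumptions~\ref{A1}--\ref{A4} hold, and suppose that
\begin{equation}\label{eq:dn}
d_n\to\infty\qquad\text{and}\qquad v_n:=\sqrt k/\log d_n\to\infty .
\end{equation}
If $m_n(x)-m(x)$ and $\sigma_n(x)-\sigma(x)$ are $O_\PP(k^{-1/2})$, then
\[
v_n\Biggl(\frac{\widetilde{\CVaR}_{\tau_n}(x)}{\CVaR_{\tau_n}(x)}-1\Biggr)\dto\mathcal N(\beta_3,V_3),\qquad
v_n\Biggl(\frac{\widetilde{\CES}_{\tau_n}(x)}{\CES_{\tau_n}(x)}-1\Biggr)\dto\mathcal N(\beta_3,V_3),
\]
with $V_3\le\gamma^2(1-g)^2$.
\end{thm}

\subsection{Optimality}
Let $B$ be a standard Brownian motion with running maximum $B^*$. Let $\xi$ be independent of $B$, with $\PP(\xi>y)=y^{-\kappa}$ for $y\ge1$. Consider the lower barrier that equals $-1$ while $B^*<1$ and $-bB^*$ afterwards. Let $T$ be the first time at which $B$ reaches $\xi$ or the barrier, and let $P^*$ be the law of the curve
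\begin{equation}\label{eq:Pstar}
\varepsilon(s)=B\Bigl(T\wedge\frac s{1-s}\Bigr),\qquad 0\le s\le1 .
\end{equation}
In this market an extreme day either closes at its worst level or reverses to $-b$ times that level.

For the lower bound we let the statistician know $m$ and $\sigma$ and observe the whole curves $\varepsilon_1,\dots,\varepsilon_n$. A \emph{loss function} is a bounded, continuous, nonnegative function $\ell$ on $\R$ that is a nondecreasing function of the absolute value.

\begin{thm}\label{T5}
Let $\gamma\in(0,1/2)$, $q\in[0,\infty)$, $k\to\infty$ and $k/n\to0$. The law $P^*$ satisfies Assumptions~\ref{A1}--\ref{A3} with $\Lambda=\Lambda^*$. For each $j\in\{1,2,3\}$ and $0<V<V_j^*$ there are laws $P_{n,h}$, defined for each $h\in\R$ when $n$ is large, with $P_{n,0}=P^*$ and the following properties.
\begin{itemize}
\item[(i)] Each $P_{n,h}$ satisfies Assumptions~\ref{A1}--\ref{A3}, with a tail index and a tail ratio that tend to $\gamma$ and $q$.
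\item[(ii)] For every sequence of estimators $T_n$ and every loss function $\ell$,
\[
\sup_{\mathcal H\subset\R\ \mathrm{finite}}\ \liminf_{n\to\infty}\ \max_{h\in\mathcal H}\ \E_{P_{n,h}}\,\ell\bigl(\sqrt k\,\{T_n-\vartheta_j(P_{n,h})\}\bigr)\ \ge\ \int\ell\,d\mathcal N(0,V).
\]
\item[(iii)] Under $P_{n,h}$, $\sqrt k\,\{\widetilde\vartheta_j-\vartheta_j(P_{n,h})\}\dto\mathcal N(0,V_j^*)$ for every $h$.
\end{itemize}
For $j=3$ one may take $V=V_3^*$, and $Z$ is then exactly Pareto above $u$ under every $P_{n,h}$. In that case, under \eqref{eq:dn}, part (ii) also holds for $\log\CVaR_{\tau_n}(x)$ and $\log\CES_{\tau_n}(x)$, with $v_n$ in place of $\sqrt k$.
\end{thm}

\begin{rem}
Theorems~\ref{T2} and \ref{T5} identify $V_j^*$ as the smallest variance that can be guaranteed over the class. They do not assert that \eqref{eq:est} is efficient in each particular market. Away from $P^*$, other trading rules may reduce the variance further.
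\end{rem}

\section{Tuning parameters and numerical values}\label{sec:tuning}

The only tuning parameter of $\widetilde\gamma$ is $k$. Theorem~\ref{T2} compares $\widetilde\gamma$ with the Hill estimator at the same $k$, so any sequence chosen for the latter under Assumption~\ref{A4} can be kept. For the intermediate risk measures, if $\sqrt kR_n=O_\PP(\omega_n)$ with $\omega_n\to0$, one may take $e_n=\omega_n^{1/2}$. When $\beta_j=0$ and $V_j>0$, Theorem~\ref{T2} justifies normal confidence intervals with standard error $(\widehat V_j/k)^{1/2}$.

Table~\ref{tab} evaluates \eqref{eq:ratios} at $\gamma=1/3$, which is close to the estimate $0.297$ reported in \cite{CB}. The first row applies whenever gains have a lighter tail than losses, and the last row when the two tails are equivalent. The guarantee disappears only in the limit $q\to\infty$.

\begin{table}[ht]
\centering
\caption{Worst-case asymptotic variance relative to the daily estimator, for $\gamma=1/3$.}\label{tab}
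\begin{tabular}{cccccc}
\toprule
$q$ & $b$ & $g$ & Intermediate VaR & Intermediate ES & Tail index, extreme VaR and ES\\
\midrule
$0$   & $0$ & $1/3$ & $5/9$   & $2/9$   & $4/9$\\
$1/5$ & $1$ & $1/6$ & $13/18$ & $37/72$ & $25/36$\\
$1$   & $2$ & $1/9$ & $65/81$ & $53/81$ & $64/81$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:concl}

Under Assumptions~\ref{A1}--\ref{A4}, intraday curves always carry information about the depth of the loss tail beyond what the standard daily estimators use. The amount that can be guaranteed is an explicit function of the tail index and the tail ratio, and two numbers per day suffice to obtain it.

The results are asymptotic, and we have not tested them on data. They rely on the martingale property: if prices drift predictably on extreme days, the correction acquires a nonzero mean and introduces bias. Two mathematical questions remain open. One is the sharp guarantee when a prescribed share of the tail comes from price jumps. The other is the sharp guarantee for $q>0$ without Assumption~\ref{A3}.

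\appendix

\section{Preliminary results}

Assumptions~\ref{A1} and \ref{A2} are in force, with $k\to\infty$, $k/n\to0$ and $n$ large. Since $\rho<0$, we have $U(t)=c\,t^\gamma\{1+O(A(t))\}$ for some $c>0$, so $y^\alpha\overline F(y)$ has a positive finite limit \cite[Section 2.3]{dHF}. Also $\overline F(u)=k/n$. Write
\[
\E_n=\frac nk\,\E,\qquad N=\frac{1+\sup_s|\varepsilon(s)|}{u},
\]
and let $N_t$ be the value of $N$ on day $t$. Inside an expectation, a function of $(y,z)$ is evaluated at $(M/u,Z/u)$. Fix $\alpha'$ with $\max(2,\alpha-1)<\alpha'<\alpha$, and put
\[
L(y)=y\,(y\wedge1)^{\alpha'-1}(1+\log_+y).
\]

\begin{lem}\label{L1}
\begin{itemize}
\item[(i)] $\frac nk\PP(N>y)\le Cy^{-\alpha}$ for all $y>0$. Consequently, for fixed $p\in[2,\alpha)$ and all $e\in(0,1)$,
\[
\E_nL(N)^p\le C,\qquad \E_n\{L(N)\ind_{N>e}\}\le C/e,\qquad\E_n(G_j-G_{j,e})^2\le Ce^\alpha .
\]
\item[(ii)] Let $H$ be bounded and locally Lipschitz on $[0,\infty)$, and let $G(y,z)=\int_0^yH-(y-z)H(y)$. Then $\E\,G(M/c,Z/c)=0$ for every $c>0$.
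\item[(iii)] Under Assumption~\ref{A3}, $\Lambda$ satisfies \eqref{eq:constraints}, and $\E_n(f_j-G_j)^2\to V(f_j,\Lambda)$.
\end{itemize}
\end{lem}

\begin{proof}
(i) Doob's inequality for the submartingale $(|\varepsilon|-y)_+$ gives
\[
\PP\bigl(\sup|\varepsilon|\ge2y\bigr)\le y^{-1}\E(|Z|-y)_+\le Cy^{-\alpha}.
\]
Hence $\PP(uN>y)\le Cy^{-\alpha}$ for all $y>0$, and the tail bound follows from $u^{-\alpha}\le Ck/n$. The first two moment bounds follow by integration, using $p\alpha'>\alpha$ and $\alpha-\alpha'<1$. The positions of $G_j$ and $G_{j,e}$ differ by at most $(y\wedge e)^{\alpha-1}$. So $|G_j-G_{j,e}|\le CN(N\wedge e)^{\alpha-1}$, and integration gives the third bound.

(ii) It is enough to take $c=1$. Let $\varepsilon^*$ be the running maximum of $\varepsilon$. It is continuous and increases only when $\varepsilon=\varepsilon^*$, so $(\varepsilon^*-\varepsilon)\,dH(\varepsilon^*)=0$. Integration by parts yields the Az\'ema--Yor identity $G(M,Z)=\int_0^1H(\varepsilon^*)\,d\varepsilon$. This has mean zero because $H$ is bounded and $\varepsilon$ is square integrable.

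(iii) By Assumption~\ref{A3} and regular variation of $\overline F$, the measures $\frac nk\PP\{(M/u,Z/M)\in\cdot\,\}$ converge weakly to $\pi\otimes\Lambda$ on $\{y>e\}$, for every $e>0$. Part (i) gives uniform integrability there. Therefore
\begin{equation}\label{eq:conv}
\E_n\varphi\to\iint\varphi(y,ry)\,\pi(dy)\Lambda(dr)
\end{equation}
whenever $\varphi$ vanishes for small $y$, is continuous off the null set $\{z=1\}$, and is $O((y+|z|)^2)$.

Taking $\varphi=\ind_{z>1}$ gives the first constraint. The portmanteau theorem for the open sets $\{y>e,\ z<-1\}$, followed by $e\to0$, gives the second. For the third, take $\varphi=\Phi(y)-(1-z/y)\chi(y)$ with $\chi(y)=(y-1)_+$ and $\Phi(y)=\int_0^y\chi(v)\,dv/v$. The left side of \eqref{eq:conv} is zero by (ii), and $\int\chi\,d\pi=\alpha\int\Phi\,d\pi>0$.

Finally, apply \eqref{eq:conv} to $(f_j-G_{j,e})^2$ and let $e\to0$. On the left we use (i). On the right we use $\int(1-r)^2d\Lambda<\infty$ and the convergence in $L^2(\pi)$ of the truncated versions of $\chi_j$ and $\Phi_j$.
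\end{proof}

For a law $Q$ on $\R$, let $\vartheta_1(Q)$ and $\vartheta_2(Q)$ be the logarithms of its VaR and ES at level $1-k/n$. Writing $\VaR(Q)$ for the former measure, put
\[
\Psi_{a'}(Q)=1+\frac nk\int_{z>\VaR(Q)}\Bigl\{\Bigl(\frac z{\VaR(Q)}\Bigr)^{a'}-1\Bigr\}Q(dz).
\]

\begin{lem}\label{L2}
Let $Q_n$ be random laws, and let $\Delta_n(y)=\sqrt k\,\{\frac nkQ_n(uy,\infty)-y^{-\alpha}\}$. Suppose that $\sup_{y\ge1/2}y^{\varsigma}|\Delta_n(y)|=O_\PP(1)$ for some $\varsigma>1$, and that $\sup_{|y-1|\le\eta_n}|\Delta_n(y)-\Delta_n(1)|=o_\PP(1)$ whenever $\eta_n\to0$. Let $a_n\in(0,1]$ tend to $a$ in probability. Then the three quantities
\[
\vartheta_1(Q_n)-\log u,\qquad\vartheta_2(Q_n)-\log\frac u{1-\gamma},\qquad\frac{1-1/\Psi_{a_n}(Q_n)}{a_n}-\gamma
\]
equal $k^{-1/2}\int_{[1,\infty)}\Delta_n\,df_j+o_\PP(k^{-1/2})$ for $j=1,2,3$ respectively. Here $df_j$ includes the jump of $f_j$ at $1$.
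\end{lem}

\begin{proof}
The number $y_n=\VaR(Q_n)/u$ is the first point at which the nonincreasing function $y^{-\alpha}+k^{-1/2}\Delta_n(y)$ is at most one. Hence $y_n=1+\gamma k^{-1/2}\Delta_n(1)+o_\PP(k^{-1/2})$, which is the first claim. Uniformly in $a'\in(0,1]$,
\begin{align*}
\Psi_{a'}(Q_n)&=1+a'y_n^{-a'}\int_{y_n}^\infty\{y^{-\alpha}+k^{-1/2}\Delta_n(y)\}\,y^{a'-1}dy\\
&=\frac1{1-a'\gamma}+\frac1{\sqrt k}\Bigl\{a'\int_1^\infty\Delta_n(y)y^{a'-1}dy-\frac{a'\gamma}{1-a'\gamma}\Delta_n(1)\Bigr\}+o_\PP(k^{-1/2}).
\end{align*}
The second claim follows because the ES of $Q_n$ equals $uy_n\Psi_1(Q_n)$. For the third, take $a'=a_n$ and expand the reciprocal. By the weighted bound on $\Delta_n$, the term in braces changes by $o_\PP(1)$ when $a_n$ is replaced by $a$.
\end{proof}

\begin{lem}\label{L3}
Let Assumption~\ref{A4} hold. Put $\psi=f_j(z)-G_j(y,z)$, and let $\psi_t$ be its value at $(M_t/u,Z_t/u)$. Then
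\[
\sqrt k\,(\widetilde\vartheta_j-\vartheta_j)=\beta_j+\frac1{\sqrt k}\sum_{t=1}^n(\psi_t-\E\psi_t)+o_\PP(1),\qquad
\widehat V_j=\E_n\psi^2+o_\PP(1).
\]
Along any subsequence on which $\E_n\psi^2\to V$, the first quantity converges in law to $\mathcal N(\beta_j,V)$.
\end{lem}

\begin{proof}
By the definition of $R_n$,
\begin{equation}\label{eq:resid}
|\widehat Z_t-Z_t|\le R_n(1+|Z_t|),\qquad|\widehat M_t-M_t|\le R_n(1+M_t).
\end{equation}

\emph{Step 1: the daily statistics.} The maps $z\mapsto z\pm R_n(1+|z|)$ are increasing when $R_n<1$. So the top $k+1$ order statistics of the $\widehat Z_t$ equal those of the $Z_t$ up to factors that are uniformly $1+o_\PP(k^{-1/2})$. In particular $\widehat u/u\to1$ and $\widehat\gamma\to\gamma$ in probability. With probability tending to one, $\widehat q$ lies between the numbers $k^{-1}\#\{t:Z_t<-(1\pm\eta)u\}$, whose limits are $q(1\pm\eta)^{-\alpha}$. Hence $\widehat q\to q$ and $\widehat a\to a$.

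Let $Q_n$ be the empirical law of the $Z_t$, and fix $\varsigma\in(1,\alpha/2)$. By \cite[Theorems 5.1.4 and 2.3.9]{dHF}, the process $y^\varsigma\Delta_n(y)$ converges weakly, in the uniform norm on $[1/2,\infty)$, to a continuous process, and
\[
y^\varsigma\,\E\Delta_n(y)\to\lambda\,y^{\varsigma-\alpha}\,\frac{y^{\rho\alpha}-1}{\gamma\rho}\quad\text{uniformly on }[1/2,\infty).
\]
So Lemma~\ref{L2} applies both to $Q_n$ and to the law of $Z$. For $j=1,2$ we subtract the two expansions. For $j=3$ we note that
\[
\int\E\Delta_n\,df_3\to\frac{\lambda(1-g)^2}{\rho}\Bigl(\frac1{1-g-\rho}-\frac1{1-g}\Bigr)=\beta_3 .
\]
In all three cases,
\begin{equation}\label{eq:daily}
\sqrt k\,(\widehat\vartheta_j-\vartheta_j)=\beta_j+\frac1{\sqrt k}\sum_{t=1}^n\{f_j(Z_t/u)-\E f_j(Z/u)\}+o_\PP(1).
\end{equation}

\emph{Step 2: the correction.} For $\eta=(s,\gamma',a')$, let $G^\eta(y,z)$ be $G_{j,e_n}(sy,sz)$ computed with the parameters $(\gamma',a')$. Put $\eta_0=(1,\gamma,a)$ and $\widehat\eta=(u/\widehat u,\widehat\gamma,\widehat a)$, so that $\widehat\eta\to\eta_0$ in probability. Restrict $\eta$ to a small neighborhood of $\eta_0$, with $a'\le1$. By \eqref{eq:chi}, the position $H$ vanishes on $[0,e_n]$ and satisfies, almost everywhere and uniformly in $n$ and $\eta$,
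\[
|H(y)|+y|H'(y)|\le C(y\wedge1)^{\alpha'-1},\qquad
|\nabla_{(\gamma',a')}H(y)|\le C(y\wedge1)^{\alpha'-1}(1+\log_+y).
\]
Also $\partial_zG=H(y)$ and $\partial_yG=-(y-z)H'(y)$. We make three replacements.

First, by \eqref{eq:resid} and $\alpha'>2$, when $R_n\le1/2$,
\[
\bigl|G^\eta(\widehat M_t/u,\widehat Z_t/u)-G^\eta(M_t/u,Z_t/u)\bigr|\le CR_nL(N_t)\ind\{N_t>e_n/4\}.
\]
By Lemma~\ref{L1}(i), the sum of these bounds divided by $\sqrt k$ is $O_\PP(\sqrt kR_n/e_n)=o_\PP(1)$.

Second, $\eta\mapsto G^\eta(M/u,Z/u)$ is Lipschitz with constant $CL(N)$, and each of these variables has mean zero by Lemma~\ref{L1}(ii). The maximal inequality for Lipschitz parametric classes \cite[Example 19.7 and Corollary 19.35]{vdV} gives
\[
\E\sup_{|\eta-\eta_0|\le\delta}\Bigl|\frac1{\sqrt k}\sum_{t=1}^n(G^\eta-G^{\eta_0})(M_t/u,Z_t/u)\Bigr|\le C\delta\,\{\E_nL(N)^2\}^{1/2}\le C\delta .
\]
So $\widehat\eta$ may be replaced by $\eta_0$.

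Third, $k^{-1/2}\sum_t(G^{\eta_0}-G_j)(M_t/u,Z_t/u)$ has mean zero and variance at most $Ce_n^\alpha$. Together with \eqref{eq:daily}, this proves the expansion.

\emph{Step 3: variance and normality.} The bounds of Step 2 also show that
\[
\frac1k\sum_t\bigl\{\widehat G_j(\widehat M_t/\widehat u,\widehat Z_t/\widehat u)-G_j(M_t/u,Z_t/u)\bigr\}^2=o_\PP(1).
\]
The same holds for $\widehat f_j$ and $f_j$. Indeed, on days with $|Z_t/u-1|>\delta$ their difference is $o_\PP(1)L(N_t)$ uniformly in $t$. On the other days it is bounded, and the expected number of such days is eventually at most $C\delta k$.

Since $|\psi|\le CL(N)$, the sequence $\E_n|\psi|^p$ is bounded for some $p\in(2,4]$. The von Bahr--Esseen inequality with exponent $p/2$ gives $k^{-1}\sum_t\psi_t^2=\E_n\psi^2+o_\PP(1)$, which proves the claim about $\widehat V_j$. Finally, $\frac nk(\E\psi)^2=O(k/n)$, and the Lyapunov sum is $O(k^{1-p/2})$. The central limit theorem follows.
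\end{proof}

\section{Proof of main results}

\subsection*{Proof of Theorem~\ref{T1}}
We integrate out $y$ and bound the resulting function of $r$ by a combination of the three functions in \eqref{eq:constraints}. Write $w=1-r$, $\phi=\phi_f$, and $\dot E(y)=yE'(y)$. For locally absolutely continuous functions $E_1,E_2$ that are $O(y\wedge y^\alpha)$, with $\dot E_1,\dot E_2\in L^2(\pi)$, integration by parts gives
\begin{equation}\label{eq:ibp}
\langle\dot E_1,E_2\rangle+\langle E_1,\dot E_2\rangle=\alpha\langle E_1,E_2\rangle .
\end{equation}
The boundary terms vanish because $\alpha>2$. Both $\chi$ and $\Phi$ are such functions, and
\begin{equation}\label{eq:ode}
\dot\Phi=\chi,\qquad\alpha\chi-\dot\chi=\theta f .
\end{equation}

\emph{Step 1: reduction to one variable.} For $0<r\le1$ put
\[
I(r)=\int_0^r\frac{\phi(s)}{s}\,ds,\qquad K(r)=\langle f(r\,\cdot),\Phi\rangle,\qquad\Gamma=2\gamma\theta I(1),
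\]
and set $I=K=0$ for $r\le0$. We have $|\phi(r)|\le Cr^{\alpha-1}$, so $r^{-\alpha/2}\phi(r)\to0$ as $r\to0$, and monotonicity gives $\phi\ge0$. As $\phi$ is continuous and $\phi(1)>0$, we get $\Gamma>0$.

A change of variable gives $\langle f(r\,\cdot),f(s\,\cdot)\rangle=s^\alpha\phi(r/s)$. So \eqref{eq:G} implies
\begin{equation}\label{eq:I}
\langle f(r\,\cdot),\chi\rangle=\theta I(r).
\end{equation}
By \eqref{eq:ibp} and \eqref{eq:ode},
\[
2\langle\Phi,\chi\rangle=\alpha\|\Phi\|^2,\qquad\theta\langle f,\chi\rangle=\frac\alpha2\|\chi\|^2,\qquad\theta\langle f,\Phi\rangle=\|\chi\|^2 .
\]
With \eqref{eq:I}, these give $\|\chi\|^2=\theta\Gamma$ and $K(1)=\Gamma$. Now $V(f,\Lambda)=\int v\,d\Lambda$, where
\begin{equation}\label{eq:v}
\begin{aligned}
v(r)&=\|f(r\,\cdot)-\Phi+w\chi\|^2\\
&=r_+^\alpha\|f\|^2+(1-\alpha w)\|\Phi\|^2+\theta\Gamma w^2-2\{K(r)-\theta wI(r)\}.
\end{aligned}
\end{equation}
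Since $\int w^2d\Lambda^*=1/\theta$, it follows that $V(f,\Lambda^*)=\|f\|^2+\Gamma-2\Gamma=V^*(f)$.

\emph{Step 2: choice of the multiplier.} By the third constraint, the coefficient of $1-\alpha w$ in \eqref{eq:v} can be changed freely. Thus $V(f,\Lambda)=\int J\,d\Lambda$ with
\begin{gather*}
J(r)=r_+^\alpha\|f\|^2+\theta\Gamma\,P(r)-2\{K(r)-\theta wI(r)\},\\
P(r)=w^2+\frac{\alpha+(\alpha-2)b}{\alpha(\alpha-1)}\,(1-\alpha w).
\end{gather*}
Direct computation gives
\[
rP'(r)-\alpha P(r)=(\alpha-2)\,w\,(r+b),\qquad P(0)=-(1-2\gamma)\,b .
\]
For $r>0$ we have $r^{-\alpha}K(r)=\langle f,\Phi(\cdot/r)\rangle$, whose derivative is $-\theta r^{-\alpha-1}I(r)$ by \eqref{eq:I}. Hence, for $r<1$ and $r\ne0$,
\begin{equation}\label{eq:deriv}
\frac d{dr}\,\frac{J(r)}{|r|^\alpha}=\frac{\theta w}{r|r|^\alpha}\Bigl[(\alpha-2)\,\Gamma\,(r+b)-2\{(\alpha-1)I(r)-\phi(r)\}\Bigr],
\end{equation}
where the term in braces is zero for $r<0$.

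\emph{Step 3: the range $0<r\le1$.} The monotonicity assumption gives $\phi(rs)\le s^{\alpha/2}\phi(r)$ and $\phi(rs)\le r^{\alpha/2}\phi(s)$ for $r,s\in(0,1]$. Integrating these against $ds/s$ yields $\phi(r)\ge\frac\alpha2I(r)$ and $I(r)\le r^{\alpha/2}I(1)\le rI(1)$. Therefore
\[
2\{(\alpha-1)I(r)-\phi(r)\}\le(\alpha-2)\,rI(1).
\]
On the other hand, since $g<1/2$,
\[
\Gamma\,(r+b)=2(1-g)\,\frac{r+b}{1+b}\,I(1)>rI(1).
\]
So \eqref{eq:deriv} is positive on $(0,1)$. Thus $J(r)\le J(1)r^\alpha$ on $(0,1]$, with equality only at $r=1$.

\emph{Step 4: the range $r\le0$.} Suppose first that $q>0$, so that $b>0$. By \eqref{eq:deriv}, $J(r)/|r|^\alpha$ is strictly increasing on $(-\infty,-b)$ and strictly decreasing on $(-b,0)$. It tends to $0$ at $-\infty$, so $J(-b)>0$. Also $J(0)=\theta\Gamma P(0)<0$. Hence
\[
J(r)\le J(1)\,r_+^\alpha+J(-b)\,b^{-\alpha}r_-^\alpha\qquad\text{for all }r\le1,
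\]
with equality only at $1$ and $-b$. Integrating and using $qb^{-\alpha}=a/\kappa$, we obtain
\[
V(f,\Lambda)\le J(1)+\frac a\kappa J(-b)=V(f,\Lambda^*).
\]
If $q=0$, then $b=0$, $J(0)=0$ and $\Lambda$ is carried by $[0,1]$, so Step 3 gives the same conclusion. In both cases equality forces $\Lambda$ to be carried by $\{1,-b\}$, and then \eqref{eq:constraints} gives $\Lambda=\Lambda^*$.

\emph{Step 5: the three payoffs.} For $0<r\le1$ we have $\phi_f(r)=r^\alpha\int_1^\infty f(y)f(y/r)\,\pi(dy)$. This gives
\[
\phi_{f_1}(r)=\gamma^2r^\alpha,\qquad
\phi_{f_2}(r)=\gamma(1-\gamma)\Bigl(\frac{r^{\alpha-1}}{1-2\gamma}-r^\alpha\Bigr),\qquad
\phi_{f_3}(r)=\frac{\gamma^2(1-g)^2}{1-2g}\,r^{\alpha-a}.
\]
For $f_3$ we used that $\int f_3\,d\pi=0$ and that $f_3(y/r)-r^{-a}f_3(y)$ is constant on $y>1$. The monotonicity condition is clear for $f_1$, and it holds for $f_3$ because $a\le1<\alpha/2$. For $f_2$, the derivative of $r^{-\alpha/2}\phi_{f_2}(r)$ is $\frac12(1-\gamma)r^{\alpha/2-2}(1-r)\ge0$. Substitution into $V^*(f)$ gives the stated values. \qed

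\subsection*{Proof of Theorem~\ref{T2}}
Lemma~\ref{L1}(iii) and Lemma~\ref{L3} give the limit law and the consistency of $\widehat V_j$. Since $\Lambda$ satisfies \eqref{eq:constraints}, Theorem~\ref{T1} gives $V_j\le V_j^*$. \qed

\subsection*{Proof of Theorem~\ref{T3}}
By Lemma~\ref{L3}, it suffices to show that $\limsup\E_n\psi^2\le\gamma^2(1-\gamma)^2$. Here $a=1$. Put $\mu=\gamma/(1-\gamma)$. For $y>1$ and $z\le y$, let $l=\log y$, $\omega=1-1/y$, $w=1-z/y$, and
\[
G'=z\omega-l,\qquad G''=l^2-2lw .
\]
Set $G'=G''=0$ for $y\le1$. These are the profits of the positions $(1-1/y)_+$ and $2y^{-1}\log_+y$, so both have mean zero by Lemma~\ref{L1}(ii). With $D=(z-1)_+-G'$ we have $\psi=(1-\gamma)^2(D-\mu\ind_{z>1})$.

If $1<z\le y$, then $D=l-w\ge l+\log(1-w)=\log z$, and
\[
D^2-2D+2\log z-G''=w^2+2w+2\log(1-w)\le0 .
\]
If $z\le1<y$, then $D=l-z\omega$, and
\[
D^2-2D-G''=z^2\omega^2-2z(l-\omega).
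\]
Since $l-\omega\ge\omega^2/2$, this is at most $0$ for $z\in[0,1]$, and at most $z^2+2|z|l$ for $z<0$. Combining the cases, we obtain for all $y\ge0$ and $z\le y$
\begin{align*}
(D-\mu\ind_{z>1})^2\le{}&2(z-1)_+-2(1+\mu)\log_+z+\mu^2\ind_{z>1}\\
&+(G''-2G')+(z_-^2+2z_-\log y)\ind_{y>1}.
\end{align*}
Apply $\E_n$. The first line on the right tends to $2\mu-2(1+\mu)\gamma+\mu^2=\mu^2$, and $\E_n(G''-2G')=0$. The last term tends to zero. Indeed, $\frac nk\PP(M>u)$ is bounded, $\frac nk\PP(Z<-\delta u)\to0$ for every $\delta>0$, and Lemma~\ref{L1}(i) gives uniform integrability. Hence $\limsup\E_n\psi^2\le(1-\gamma)^4\mu^2=\gamma^2(1-\gamma)^2$. \qed

\subsection*{Proof of Theorem~\ref{T4}}
Recall that $U(t)=c\,t^\gamma\{1+O(A(t))\}$, where $|A|$ is zero or regularly varying with negative index. Since $A(n/k)=O(k^{-1/2})$, both $\VaR_{\tau_n}$ and $(1-\gamma)\ES_{\tau_n}$ equal $u\,d_n^\gamma\{1+O(k^{-1/2})\}$. By \eqref{eq:daily} and Theorem~\ref{T2}, $\widehat u/u-1$ and $\widetilde\gamma-\gamma$ are $O_\PP(k^{-1/2})$. Therefore both
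\[
\log\frac{\widehat u\,d_n^{\widetilde\gamma}}{\VaR_{\tau_n}}\qquad\text{and}\qquad\log\frac{\widehat u\,d_n^{\widetilde\gamma}}{(1-\widetilde\gamma)\ES_{\tau_n}}
\]
equal $(\widetilde\gamma-\gamma)\log d_n+O_\PP(k^{-1/2})$, which is $o_\PP(1)$ by \eqref{eq:dn}. The two risk measures tend to infinity, and the errors in $m_n(x)$ and $\sigma_n(x)$ contribute $O_\PP(k^{-1/2})$ to the relative errors. So each relative error in the theorem, multiplied by $v_n$, equals $\sqrt k(\widetilde\gamma-\gamma)+o_\PP(1)$. \qed

\subsection*{Proof of Theorem~\ref{T5}}
\emph{Step 1: the law $P^*$.} The time $T$ is finite. Given $\xi$, the curve \eqref{eq:Pstar} is a continuous martingale bounded by $(1+b)\xi$. Since $\kappa>1$ we have $\E\xi<\infty$, so Assumption~\ref{A2} holds.

Let $\xi'$ be the value of $B^*$ when $B$ first meets the barrier. It is independent of $\xi$. The motion reaches $1$ before $-1$ with probability $1/2$. From then on, $a(B^*)^{a-1}(B+bB^*)$ is a local martingale, by the identity in Lemma~\ref{L1}(ii) with position $ay^{a-1}$. It starts at $1$, vanishes at the barrier, equals $y^a$ when $B$ first reaches $y$, and is bounded until the earlier of these two times. Optional stopping gives $\PP(\xi'\ge y)=\frac12y^{-a}$ for $y\ge1$.

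Now $M=\xi\wedge\xi'$. If $\xi\le\xi'$ then $Z=M$, and if $1\le\xi'<\xi$ then $Z=-bM$. So for $y\ge1$,
\[
\overline F(y)=\PP(M>y,\,Z=M)=\frac\kappa{2\alpha}\,y^{-\alpha},\qquad\PP(M>y,\,Z=-bM)=\frac a{2\alpha}\,y^{-\alpha}.
\]
This proves Assumptions~\ref{A1} and \ref{A3}, with tail ratio $b^\alpha a/\kappa=q$ and $\Lambda=\Lambda^*$. Moreover, $\frac nk$ times the law of $(M/u,Z/M)$ equals $\pi\otimes\Lambda^*$ on $\{y>1/u\}$.

\emph{Step 2: the alternatives.} Let $\zeta$ be either a bounded measurable function with compact support in $(0,\infty)$ or a multiple of $\ind_{y>1}$. Put $\Xi(y)=\int_0^y\zeta(v)\,dv/v$. Define $P_{n,h}$ as in \eqref{eq:Pstar}, with the hazard rate $\kappa/y$ of $\xi$ multiplied by $1+h\zeta(y/u)/\sqrt k$. Far enough out, this factor is a constant that tends to one. So the argument of Step 1 proves (i).

The likelihood ratio of one curve is the conditional expectation, given the curve, of the likelihood ratio of $\xi$. On $\{Z=M\}$ the curve reveals $\xi=M$. Otherwise the curve is determined by $B$, and it reveals only that $\xi>M$. The log-likelihood ratio of one curve is therefore
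\[
\ind_{Z=M}\log\Bigl\{1+\frac h{\sqrt k}\,\zeta(M/u)\Bigr\}-\frac{h\kappa}{\sqrt k}\,\Xi(M/u).
\]
Let $S_\zeta=\ind_{z=y}\,\zeta(y)-\kappa\,\Xi(y)$. Using $\int\zeta\,d\pi=\alpha\int\Xi\,d\pi$ and \eqref{eq:ibp}, we find
\begin{equation}\label{eq:iso}
\int S_\zeta\,d(\pi\otimes\Lambda^*)=0,\qquad
\int S_\zeta^2\,d(\pi\otimes\Lambda^*)=\|\zeta-\kappa\Xi\|^2+a\kappa\|\Xi\|^2=\|\zeta\|^2 .
\end{equation}
Expanding the logarithm, the log-likelihood ratio of the sample under $P^*$ is
\[
\frac h{\sqrt k}\sum_{t=1}^nS_\zeta(M_t/u,Z_t/u)-\frac{h^2}2\|\zeta\|^2+o_\PP(1).
\]
The normalized sum tends in law to $\mathcal N(0,\|\zeta\|^2)$ by Lyapunov's theorem. So the family is locally asymptotically normal with information $\|\zeta\|^2$.

\emph{Step 3: the shift in the parameter.} Put $\zeta_j=f_j-\chi_j/a$. By \eqref{eq:ode}, its primitive satisfies $\kappa\Xi_j=\Phi_j-\chi_j/a$. Checking the two cases $z=y$ and $z=-by$ shows that
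\begin{equation}\label{eq:score}
f_j-G_j=S_{\zeta_j}\qquad\pi\otimes\Lambda^*\text{-almost everywhere.}
\end{equation}
The second identity in \eqref{eq:iso} uses only \eqref{eq:ibp}, so it also holds for linear combinations of $\zeta$ and $\zeta_j$. In particular $\|\zeta_j\|^2=V(f_j,\Lambda^*)=V_j^*$. We now choose $\zeta$ and show that
\begin{equation}\label{eq:shift}
\sqrt k\,\{\vartheta_j(P_{n,h})-\vartheta_j(P^*)\}\to h\langle\zeta_j,\zeta\rangle .
\end{equation}

For $j=1,2$, choose a bounded, compactly supported $\zeta$ with $\langle\zeta_j,\zeta\rangle^2/\|\zeta\|^2\ge V$. Under $P_{n,h}$, $\frac nk$ times the law of $Z/u$ has density $(1+h\zeta/\sqrt k)\exp(-h\kappa\Xi/\sqrt k)$ with respect to $\pi$ on $(1/u,\infty)$. Hence Lemma~\ref{L2} applies, with $\Delta_n(y)\to h\int_y^\infty(\zeta-\kappa\Xi)\,d\pi$, and the limit in \eqref{eq:shift} is $h\langle f_j,\zeta-\kappa\Xi\rangle$. By \eqref{eq:ibp} and \eqref{eq:ode}, $\theta\langle f_j,\Xi\rangle=\langle\chi_j,\zeta\rangle$. This proves \eqref{eq:shift}.

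For $j=3$ we have $\zeta_3=-\gamma(1-g)\ind_{y>1}$, and we take $\zeta=\zeta_3$. Under $P_{n,h}$, $Z$ is then exactly Pareto above $u$, with exponent $\alpha-h(1-g)^2/\sqrt k$. So its tail index $\gamma_h$ satisfies $\sqrt k(\gamma_h-\gamma)\to hV_3^*$, which is \eqref{eq:shift}. Moreover, $P_{n,h}(Z>u)=\frac kn\{1+O(k^{-1/2})\}$. Hence $\log\VaR_{\tau_n}$ and $\log\ES_{\tau_n}$ move by $(\gamma_h-\gamma)\log d_n+O(k^{-1/2})$. As both measures diverge, \eqref{eq:shift} also holds for $\log\CVaR_{\tau_n}(x)$ and $\log\CES_{\tau_n}(x)$, with $v_n$ in place of $\sqrt k$.

\emph{Step 4: conclusion.} We use the local asymptotic minimax theorem \cite[Theorem 3.11.5]{vdVW}. In a locally asymptotically normal family with information $\mathcal I$, in which the normalized parameter moves by $ch+o(1)$, it bounds the left side of (ii) from below by $\int\ell\,d\mathcal N(0,c^2/\mathcal I)$. Here $c^2/\mathcal I=\langle\zeta_j,\zeta\rangle^2/\|\zeta\|^2\ge V$, and this ratio equals $V_3^*$ when $j=3$. This proves (ii) and its version for the conditional risk measures.

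Under $P^*$, Lemma~\ref{L3} applies with $\lambda=0$ and $R_n=0$. Thus $\sqrt k\{\widetilde\vartheta_j-\vartheta_j(P^*)\}$ and the normalized score are jointly asymptotically normal. By \eqref{eq:score} and polarization of \eqref{eq:iso}, the former has limiting variance $V_j^*$, and their limiting covariance is $\langle\zeta_j,\zeta\rangle$. Le Cam's third lemma and \eqref{eq:shift} give (iii). \qed

\end{document}
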